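\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Stable lower bounds and generic rates for entropic gradient approximation in Wasserstein distributionally robust optimization}
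\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic smoothing at level $\beta$ makes the dual objective of Wasserstein distributionally robust optimization differentiable. For the quadratic cost and a compact range of parameters and multipliers, Le showed that the graph of the smoothed gradient lies within $O(\sqrt{\beta|\log\beta|})$ of the graph of the subdifferential. We ask whether a genericity assumption can improve this bound, for smooth losses and reference densities that are locally bounded above and below. The answer depends on the data dimension $d$ and the number of parameters $p$. If $d\geq2$ and $p\geq65$, it cannot: on a nonempty open set of losses, the error has exact order $\sqrt{\beta|\log\beta|}$ for all small $\beta$. This set contains sufficiently large Gaussian kernel models. If $d=1$ or $p\leq5$, and the parameter set is a polytope, then for every loss, almost every perturbation in an explicit finite-dimensional family has error $O(\sqrt\beta)$. This rate is in turn optimal on an open set. The proof of the upper bound includes an estimate for Gibbs measures of univariate polynomials which is uniform as their wells merge or flatten.
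\end{abstract}

\section{Introduction}

Fitting a model to data $\xi_1,\ldots,\xi_n\in\R^d$ usually means minimizing the average of a loss $\ell(\theta,\xi_i)$ over $\theta\in\Theta\subset\R^p$. Wasserstein distributionally robust optimization (WDRO) replaces this average by the largest expected loss among the distributions within transport cost $\rho>0$ of the empirical one. For the quadratic cost, duality \cite{BM,GK} leads to the minimization, over $w=(\theta,\lambda)$ with $\lambda\geq0$, of
\begin{equation}\label{eq:F}
F(w)=\frac1n\sum_{i=1}^nH_i(w),\qquad H_i(w)=\sup_{z\in\R^d}h_i(w,z),\qquad
h_i(w,z)=\ell(\theta,z)+\lambda\bigl(\rho-\|z-\xi_i\|^2\bigr).
\end{equation}
The suprema are nonsmooth and hard to compute. Entropic smoothing \cite{AIM,WGX} fixes a reference distribution $\pi_0$ and a level $\beta>0$, and works instead with
\begin{equation}\label{eq:Fbeta}
F^\beta(w)=\frac1n\sum_{i=1}^nH_i^\beta(w),\qquad H_i^\beta(w)=\beta\log\E_{z\sim\pi_0}\bigl[e^{h_i(w,z)/\beta}\bigr].
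\end{equation}
A gradient method sees $F^\beta$ only through $\nabla F^\beta$. Since the subdifferential $\partial^cF$ jumps, the two are compared through their graphs. On a compact convex set $K=\Theta\times\Lambda$ with normal cone $N_K$, put
\begin{equation}\label{eq:err}
\G=\operatorname{Graph}_K(\partial^cF+N_K),\qquad \G^\beta=\operatorname{Graph}_K(\nabla F^\beta+N_K),\qquad \err(\beta)=\mathbb H(\G^\beta,\G),
\end{equation}
where $\mathbb H$ is the Hausdorff distance. Under regularity and growth conditions, Le \cite[Theorem 2.3]{Le} proved that
\begin{equation}\label{eq:Le}
\err(\beta)=O\bigl(\sqrt{\beta|\log\beta|}\bigr).
\end{equation}

The proof of \eqref{eq:Le} takes the square root of the bound $\sup_K|F-F^\beta|=O(\beta|\log\beta|)$. Near a unique nondegenerate maximizer, however, the logarithmic term in $H_i-H_i^\beta$ is the constant $\frac d2\beta|\log\beta|$, which has no effect on gradients. One can make the logarithm appear in $\err(\beta)$ by arranging a tangency between two local maxima (Example~\ref{ex:tangency}), but such a tangency does not survive perturbation. This suggests that \eqref{eq:Le} could be improved for all but exceptional losses.

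\paragraph{Contributions.}
We show that this expectation is correct in low dimension and false in general. We consider smooth losses that satisfy growth conditions as in \cite{Le}, and reference densities that are locally bounded above and below (Assumption~\ref{ass:main}).
\begin{itemize}
\item If $d\geq2$ and $p\geq65$, then $\err(\beta)\asymp\sqrt{\beta|\log\beta|}$ on a nonempty open set of losses, for every such reference density (Theorem~\ref{th:stable}). So neither a genericity assumption nor a better choice of density improves \eqref{eq:Le}. The same rate holds for sufficiently large models built on a dense family of features (Corollary~\ref{cor:kernel}).
\item If $d=1$ or $p\leq5$, and $\Theta$ is a polytope, then $\err(\beta)=O(\sqrt\beta)$ after almost every perturbation of the loss in a finite-dimensional family. On a nonempty open set of losses, this rate cannot be improved (Theorem~\ref{th:generic}).
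\end{itemize}
In particular, for $p\geq65$ and polyhedral $\Theta$, the logarithm persists on an open set of losses if and only if $d\geq2$. We do not settle the range $d\geq2$, $6\leq p\leq64$.

The two results have a common explanation. A local maximum that is wider than its neighbors by a power of $1/\beta$ gains an entropy of order $|\log\beta|$. In the plane, a degenerate maximum can split into a small $4\times3$ grid of maxima, one of them wider than the others. Mass can be moved around this grid without changing any moment of order at most four. The entropy then changes by a multiple of $|\log\beta|$, while the gradient hardly moves. On the line this cannot happen, because mass cannot cross a high barrier without changing a moment of low order.

\subsection{Connections with related literature}

\paragraph{Entropic smoothing.}
The closest work is \cite{Le}, whose setting we adopt. It builds on the regularizations of \cite{AIM,WGX}. Bounds on the value gap and Goldstein stationarity guarantees for compact sample spaces are given in \cite{LKMX}. Samakhoana and Grimmer \cite{SG} prove lower bounds for smoothing a finite maximum, which concern function values. In entropic optimal transport, Malamut and Sylvestre \cite{MS} obtain logarithm-free rates for the plans by separating the cost from the entropy, which is close in spirit to our upper bound. We know of no published lower bound or generic rate for \eqref{eq:err}.

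\paragraph{From functions to subdifferentials.}
The square root in \eqref{eq:Le} comes from a theorem of Davis and Drusvyatskiy \cite[Theorem 5.1]{DD} on uniformly close weakly convex functions. The comparison of graphs through proximal maps is classical \cite{AMR,DD}, and we reprove the version we need. One step of our upper bound is the argument of Br{\o}ndsted and Rockafellar \cite{BR}.

\paragraph{Degenerate maxima.}
Generic singularities of maximum functions were studied by Bryzgalova \cite{Bry} and Matov \cite{Mat}. It is known from this theory that only maxima of corank at most one occur generically when there are few parameters. We repeat the transversality argument because the dependence on $\lambda$ in \eqref{eq:F} cannot be perturbed. Laplace integrals and Gibbs measures at a fixed degenerate extremum are treated in \cite{Vas,Hwa,Bra}. Here the parameter moves with $\beta$, so we need estimates that are uniform across bifurcations. Our use of interpolation polynomials for a step function is modeled on the Chebyshev--Markov--Stieltjes inequalities \cite[Section 3.41]{Sze}.

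\subsection{Organization of the paper}
Section~\ref{sec:main} states the results. Section~\ref{sec:lower} derives lower bounds from local conditions on the functions $h_i$. Section~\ref{sec:poly} proves the estimate for univariate Gibbs measures. Section~\ref{sec:wdro} applies both to WDRO and completes the proofs.

\paragraph{Notations and essential definitions}
We write $L=|\log\beta|$. The letters $c,C$ denote positive constants, independent of $\beta$, which may change from line to line, and estimates are understood for all small enough $\beta$. Norms are Euclidean, and the norm of a polynomial is that of its coefficient vector. The excess of a set $A$ over $A'$ is $\D(A,A')=\sup_{a\in A}\dist(a,A')$, and $\mathbb H(A,A')=\max\{\D(A,A'),\D(A',A)\}$. A function $f$ is $\tau$-\emph{weakly convex} if $f+\frac\tau2\|\cdot\|^2$ is convex, and $\partial^c$ is the Clarke subdifferential \cite{Cla}. A maximizer is \emph{nondegenerate} if the Hessian there is negative definite. We write $\KL$ for the Kullback--Leibler divergence and $\Ent(\nu)=-\int\nu\log\nu$ for the entropy of a density $\nu$.

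\section{Main results}\label{sec:main}

Fix $d,p,n\geq1$, distinct points $\xi_1,\ldots,\xi_n\in\R^d$ and $\rho>0$. Let $\Theta\subset\R^p$ be compact and convex with nonempty interior, and let $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $0<\lambda_{\min}<\lambda_{\max}<\infty$. The following is in force throughout.

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item[]
\item The loss is \emph{admissible}: $\ell\in C^\infty(\R^p\times\R^d)$, and there are $\tau_\ell>0$, $M\geq0$ and $\bar\lambda\in[0,\lambda_{\min})$ such that every $\ell(\cdot,z)$ is $\tau_\ell$-weakly convex and
\[
|\ell(\theta,z)|\leq M+\bar\lambda\|z\|^2,\qquad\|\nabla_\theta\ell(\theta,z)\|\leq M(1+\|z\|^2)\qquad\text{for all }\theta,z.
\]
\item The distribution $\pi_0$ has a finite fourth moment and a density which, on each compact set, is bounded and bounded away from zero.
\end{enumerate}
\end{assumption}

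These conditions imply Assumption 2 of \cite{Le}, so \eqref{eq:Le} holds. Nondegenerate Gaussian references are allowed. The error $\err(\beta)$ depends only on the values of $\ell$ for $\theta$ near $\Theta$. In examples, we tacitly multiply $\ell$ by a compactly supported cutoff in $\theta$, equal to one near $\Theta$, to make it admissible.

A set of admissible losses is called \emph{open} if it is open for the $C^{12}(\Theta\times\R^d)$ seminorm, the supremum on $\Theta\times\R^d$ of all derivatives of order $0$ to $12$. Such a set is also open for any stronger notion of closeness.

\subsection{A stable logarithmic lower bound}

\begin{theorem}[The logarithm is stable]\label{th:stable}
Let $d\geq2$ and $p\geq65$. There is a nonempty open set of admissible losses with the following property. For each loss in the set and each $\pi_0$ as in Assumption~\ref{ass:main}, there are $c,C,\bar\beta>0$ such that
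\[
c\sqrt{\beta|\log\beta|}\leq\err(\beta)\leq C\sqrt{\beta|\log\beta|}\qquad\text{for all }\beta\in(0,\bar\beta].
\]
The set contains losses that are affine in $\theta$ on $\Theta$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:open}.
\end{proof}

The open set is explicit. It consists of the losses that have a \emph{flat point} in the sense of Definition~\ref{def:flat}. Such points appear as soon as a model is expressive enough.

\begin{corollary}[Large models]\label{cor:kernel}
Let $d\geq2$. Let $\phi_1,\phi_2,\ldots$ be bounded smooth functions on $\R^d$ with bounded derivatives, whose linear combinations approximate every function of $C_c^\infty(\R^d)$ in the $C^{12}(\R^d)$ norm. Let $\mathsf L:\R\to\R$ be smooth with $\mathsf L'(0)\neq0$. There are $p_0$ and $R_0$ such that, if $p\geq p_0$ and $\Theta$ contains the ball of radius $R_0$ about the origin, then
\[
\ell(\theta,z)=\mathsf L\Bigl(\sum_{j=1}^p\theta_j\phi_j(z)\Bigr)
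\]
belongs to the open set of Theorem~\ref{th:stable}.
\end{corollary}
\begin{proof}
See Section~\ref{sec:open}.
\end{proof}

For instance, one may take $\mathsf L(r)=\log(1+e^{-r})$ and $\phi_j(z)=e^{-\|z-a_j\|^2}$ with $(a_j)$ dense in $\R^d$. The approximation property follows from the Hahn--Banach theorem, since a tempered distribution whose convolution with a Gaussian vanishes is zero.

\subsection{Generic rates in low dimension}

Let $\mathcal Q$ be the space of polynomials on $\R^d$ of degree at most $2(n+p+2)$. For $Q\in\mathcal Q$, set
\[
\ell_Q(\theta,z)=\ell(\theta,z)+Q(z)e^{-\|z\|^2}.
\]
The perturbation does not involve $\theta$, so it preserves admissibility and convexity in $\theta$.

\begin{theorem}[Generic rate]\label{th:generic}
\begin{enumerate}
\item[]
\item Let $\Theta$ be a polytope, and suppose that $d=1$ or $p\leq5$. For every admissible $\ell$ and Lebesgue-almost every $Q\in\mathcal Q$, the loss $\ell_Q$ satisfies $\err(\beta)=O(\sqrt\beta)$.
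\item For all $d,p\geq1$, there is a nonempty open set of admissible losses, each of which satisfies $\err(\beta)\geq c\sqrt\beta$ for some $c>0$ and all small $\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:regular} and~\ref{sec:generic} for item 1, and Section~\ref{sec:open} for item 2.
\end{proof}

Since $\ell_Q\to\ell$ as $Q\to0$, the losses in item 1 are dense. Example~\ref{ex:tangency} shows that ``almost every'' cannot be replaced by ``every'', even when $d=p=1$.

\paragraph{Other measures of the error.}
By Lemma~\ref{lem:minty}, both theorems also hold for the one-sided distance $\D(\G^\beta,\G)$. They hold as well for the uniform distance between the gradients of the Moreau envelopes of $F$ and $F^\beta$ with parameter $\tau=2\tau_\ell$. This gradient is the stationarity measure in \cite[Proposition 2.4]{Le}. If $\pi_0$ is replaced by the empirical law of $m$ independent samples, then for fixed $\beta$ the error tends almost surely to $\err(\beta)$ as $m\to\infty$, by \cite[Lemma 2.1]{Le}.

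\section{Lower bounds for sums of maximum functions}\label{sec:lower}

We use three consequences of Assumption~\ref{ass:main} repeatedly. First, $h_i(w,z)\leq C-c\|z\|^2$ for $w$ near $K$. So maximizers stay in a compact set, and for $w$ near $w_0$, one has $h_i(w,\cdot)\leq H_i(w)-c$ outside any fixed neighborhood of the maximizers of $h_i(w_0,\cdot)$. Second, integrating over a ball of radius $\beta$ about a maximizer gives
\begin{equation}\label{eq:gap}
0\leq H_i-H_i^\beta\leq C\beta L\quad\text{on }K.
\end{equation}
Third, $F$ and $F^\beta$ are $\tau_\ell$-weakly convex near $K$.

\subsection{Graphs and Moreau envelopes}

Put $\tau=2\tau_\ell$, and for $u\in\R^{p+1}$ let
\[
\varphi(u)=\min_{w\in K}\Bigl\{F(w)+\frac\tau2\|w-u\|^2\Bigr\},
\]
with minimizer $\prox(u)$. Define $\varphi^\beta$ and $\prox^\beta$ from $F^\beta$ in the same way, and set $\Delta=\varphi-\varphi^\beta$. By weak convexity, both proximal maps are $2$-Lipschitz and $\nabla\Delta=\tau(\prox^\beta-\prox)$. Moreover, $(w,v)\in\G$ if and only if $w=\prox(w+v/\tau)$, and likewise for $\G^\beta$.

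\begin{lemma}\label{lem:minty}
The quantities $\err(\beta)$, $\D(\G^\beta,\G)$ and $\sup\|\nabla\Delta\|$ are comparable, with constants that depend only on $\tau$.
\end{lemma}
\begin{proof}
Clearly $\D(\G^\beta,\G)\leq\err(\beta)$. The map $u\mapsto(\prox(u),\tau(u-\prox(u)))$ parametrizes $\G$, and similarly for $\G^\beta$. Hence $\err(\beta)\leq C\sup\|\nabla\Delta\|$.

Now fix $u$ and $\varepsilon>\D(\G^\beta,\G)$. Let $w=\prox^\beta(u)$ and $v=\tau(u-w)$, and choose $(w',v')\in\G$ within $\varepsilon$ of $(w,v)$. The point $u'=w'+v'/\tau$ satisfies $\|u-u'\|\leq C\varepsilon$ and $\prox(u')=w'$. Therefore
\[
\|\prox(u)-\prox^\beta(u)\|\leq2\|u-u'\|+\|w'-w\|\leq C\varepsilon.\qedhere
\]
\end{proof}

To bound $\err(\beta)$ from below, it thus suffices to find two nearby points at which $\Delta$ takes different values. The next lemma estimates $\Delta$ without computing any Gibbs measure.

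\begin{lemma}[Test measures]\label{lem:test}
Let $\nu_1,\ldots,\nu_n$ be compactly supported probability measures on $\R^d$, and let $f=\frac1n\sum_i\E_{z\sim\nu_i}h_i(\cdot,z)$. For $w\in K$ and $u=w+\nabla f(w)/\tau$,
\[
f(w)-F^\beta(w)\leq\Delta(u)\leq F(w)-f(w)+\frac\beta n\sum_{i=1}^n\KL(\nu_i\|\pi_0).
\]
\end{lemma}
\begin{proof}
Denote the last term by $S$, and let $A=\frac\tau2\|w-u\|^2$. The function $f+\frac\tau2\|\cdot-u\|^2$ is convex and has a critical point at $w$, so its minimum is $f(w)+A$. We have $F\geq f$, and $F^\beta\geq f-S$ by Jensen's inequality. Consequently
\[
f(w)\leq\varphi(u)-A\leq F(w),\qquad f(w)-S\leq\varphi^\beta(u)-A\leq F^\beta(w).
\]
Subtracting gives the claim.
\end{proof}

\begin{example}[An unstable logarithm]\label{ex:tangency}
Let $d=p=n=1$ and $\xi_1=0$, and let $(0,\lambda_0)$ be interior to $K$. Take
\[
\ell(\theta,z)=\lambda_0z^2-G(z)+\theta^2\chi(z).
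\]
Here $G$ is smooth and positive away from $\pm1$. It equals $(z-1)^2$ near $1$, $(z+1)^4$ near $-1$, and $\lambda_0z^2$ for large $|z|$. The function $\chi\in C_c^\infty(\R)$ equals $1$ near $1$ and $0$ near $-1$.

Lemma~\ref{lem:test} at $w=(\sqrt{\beta L},\lambda_0)$, with the Dirac mass at $1$, gives $\Delta(u_1)\geq\frac12\beta L-C\beta$. At $w=(0,\lambda_0)$, with the uniform law on $[-1-\beta^{1/4},-1+\beta^{1/4}]$, it gives $\Delta(u_2)\leq\frac14\beta L+C\beta$. Since $\|u_1-u_2\|\leq C\sqrt{\beta L}$, we get $\err(\beta)\geq c\sqrt{\beta L}$. By Theorem~\ref{th:generic}, this lower bound is lost under almost every perturbation $\ell_Q$.
\end{example}

\subsection{Reduction to the degenerate variables}

Let $z_0$ be a maximizer of $h_i(w_0,\cdot)$. Suppose that, after reordering the coordinates, $z=(y,y')\in\R^r\times\R^{d-r}$ and $\nabla^2_{y'}h_i(w_0,z_0)$ is negative definite. For $(w,y)$ near $(w_0,y_0)$, the function $h_i(w,y,\cdot)$ has a unique maximizer $\zeta(w,y)$ near $y_0'$, and $\zeta$ is smooth. We call
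\[
g(w,y)=h_i(w,y,\zeta(w,y))
\]
a \emph{reduced function} in $r$ variables. When $r=d$, it is $h_i$ itself. Near $(w_0,z_0)$,
\begin{equation}\label{eq:reduced}
c\|y'-\zeta\|^2\leq g-h_i\leq C\|y'-\zeta\|^2,\qquad\|\nabla_wh_i-\nabla_wg\|\leq C\|y'-\zeta\|.
\end{equation}

Call an interior point $w_0$ of $K$ \emph{simple} if each $h_i(w_0,\cdot)$ has a unique maximizer, and this maximizer is nondegenerate for $i\geq2$. At a simple point, only the degenerate variables of $h_1$ matter.

\begin{lemma}[Two-point bound]\label{lem:two}
Let $w_0$ be simple, and let $g$ be a reduced function of $h_1$ in $r$ variables at its maximizer $(y_0,y_0')$. For every small enough closed ball $B$ centered at $y_0$, there are a neighborhood $\mathcal O$ of $w_0$ and a constant $C$ with the following property. For $w\in\mathcal O$, put
\[
D_w(y)=\max_Bg(w,\cdot)-g(w,y),\qquad Z(w)=\int_Be^{-D_w(y)/\beta}\,\di y.
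\]
Let $\beta$ be small and $w_1,w_2\in\mathcal O$. Let $\nu_1,\nu_2$ be probability measures on $B$, where $\nu_2$ has a bounded density, and set $v_k=\E_{\nu_k}\nabla_wg(w_k,\cdot)$. Then
\[
\beta\bigl(\Ent(\nu_2)-\log Z(w_1)-C\bigr)-\sum_{k=1}^2\E_{\nu_k}D_{w_k}\leq C\,\err(\beta)\bigl(\|w_1-w_2\|+\|v_1-v_2\|+\sqrt\beta\bigr).
\]
\end{lemma}
\begin{proof}
Choose $\mathcal O$ so small that $H_1(w)=\max_Bg(w,\cdot)$ on $\mathcal O$, and that for $i\geq2$ the maximizer $z_i(w)$ is unique, nondegenerate and smooth in $w$. Away from the maximizers, the integrand $e^{(h_i-H_i)/\beta}$ is at most $e^{-c/\beta}$. This is negligible, since $Z(w)\geq c\beta^r$. Near the maximizers, we bound the density of $\pi_0$ from above and compute Gaussian integrals, using \eqref{eq:reduced} for $i=1$. This gives
\begin{equation}\label{eq:two1}
n\bigl(F(w_1)-F^\beta(w_1)\bigr)\geq-\beta\log Z(w_1)+\frac{nd-r}2\beta L-C\beta.
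\end{equation}

For $k=1,2$, we choose $n$ test measures. The first is the law of $(Y,\zeta(w_k,Y)+\sqrt\beta X')$, where $Y\sim\nu_k$ and $X'$ is independent and uniform on $[0,1]^{d-r}$. For $i\geq2$, the $i$-th is uniform on $z_i(w_k)+[0,\sqrt\beta]^d$. Let $f_k$ and $u_k$ be the function and the point that Lemma~\ref{lem:test} associates with these measures and $w_k$. By \eqref{eq:reduced},
\[
n\bigl(F(w_k)-f_k(w_k)\bigr)\leq\E_{\nu_k}D_{w_k}+C\beta,\qquad
n\nabla f_k(w_k)=v_k+\sum_{i\geq2}\nabla H_i(w_k)+O(\sqrt\beta).
\]
The density of $\pi_0$ is locally bounded below. So for $k=2$, the sum of the $n$ divergences is at most $-\Ent(\nu_2)+\frac{nd-r}2L+C$.

Apply the lower bound of Lemma~\ref{lem:test} at $u_1$, together with \eqref{eq:two1}, and the upper bound at $u_2$. The terms $\frac{nd-r}2\beta L$ cancel, and the left-hand side of the claimed inequality is at most $n(\Delta(u_1)-\Delta(u_2))$. By Lemma~\ref{lem:minty}, this is at most $C\err(\beta)\|u_1-u_2\|$. Finally, $H_i$ is smooth on $\mathcal O$ for $i\geq2$, so $\|u_1-u_2\|\leq C(\|w_1-w_2\|+\|v_1-v_2\|+\sqrt\beta)$.
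\end{proof}

\subsection{Flat points and cusp points}

For a function $G$ of $y\in\R^2$, let $JG(y_0)\in\R^{65}$ be the list of its partial derivatives of orders $1$ to $10$ at $y_0$. Set
\[
P_0(y)=y_1^8+(y_1^2+y_2^2)y_2^6.
\]
This form is positive away from the origin, so $P_0(y)\geq c\|y\|^8$.

\begin{definition}\label{def:flat}
Let $w_0$ be simple, and let $(y_0,y_0')$ be the maximizer of $h_1(w_0,\cdot)$.
\begin{enumerate}
\item $w_0$ is a \emph{flat point} if $h_1$ has a reduced function $g$ in two variables such that the map $w\mapsto J[g(w,\cdot)](y_0)$ takes the value $-JP_0(0)$ at $w_0$ and is a submersion there.
\item $w_0$ is a \emph{cusp point} if $h_1$ has a reduced function $g$ in one variable such that $\partial_y^2g=\partial_y^3g=0$ and $\partial_y^4g<0$ at $(w_0,y_0)$, and $w\mapsto(\partial_yg,\partial_y^2g)(w,y_0)$ is a submersion at $w_0$.
\end{enumerate}
\end{definition}

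\begin{proposition}\label{prop:flat}
If there is a flat point, then $\err(\beta)\geq c\sqrt{\beta L}$ for all small $\beta$.
\end{proposition}
\begin{proof}
Translate $y$ so that $y_0=0$, and introduce the scales
\[
t=(\beta L)^{1/10},\qquad\eta=\sqrt\beta/t^4=t/\sqrt L.
\]
Note that $\log(1/\eta)=(\frac1{10}+o(1))L$.

\emph{Step 1: two parameters.} For $s\in\R^2$, define
\begin{align*}
P(s)&=s_1^2(s_1-1)^2(s_1-2)^2(s_1-3)^2+\|s\|^2s_2^2(s_2^2-1)^2,\\
U(s)&=(1-s_1)(1-s_1/2)(1-s_1/3)(1-s_2^2).
\end{align*}
The polynomial $P$ is nonnegative and has leading form $P_0$. Its zero set is the grid $\{0,1,2,3\}\times\{-1,0,1\}$. Let $\Gamma$ be the set of the eleven nonzero grid points. The Hessian of $P$ is positive definite on $\Gamma$, whereas $P(s)\leq C(s_1^2+s_2^4)$ near the origin. The polynomial $U$ has degree $5$, vanishes on $\Gamma$, and equals $1$ at the origin. Put
\[
W_2(y)=t^8P(y/t),\qquad W_1(y)=W_2(y)+t^{10}U(y/t).
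\]
As $\beta\to0$, we have $W_2\to P_0$ and $\|W_1-W_2\|\leq Ct^5$. A submersion has a smooth local right inverse. So there are $w_1,w_2\to w_0$ with
\[
J[g(w_k,\cdot)](0)=-JW_k(0),\qquad\|w_1-w_2\|\leq Ct^5.
\]

\emph{Step 2: the two landscapes.} For $ts\in B$, set $G_k(s)=\beta^{-1}\bigl(g(w_k,0)+W_k(0)-g(w_k,ts)\bigr)$. Taylor's formula gives
\[
G_1=\eta^{-2}P+LU+r_1,\qquad G_2=\eta^{-2}P+r_2,\qquad|r_k(s)|\leq Ct^3\eta^{-2}\|s\|^{11}.
\]
Fix $R$ such that $P(s)\geq c\|s\|^8$ for $\|s\|\geq R$. On bounded sets, $r_k=O(tL)=o(1)$. For $\|s\|\geq R$ and $ts\in B$, we have $|r_k|\leq P/(4\eta^2)$ once $B$ is small enough. We fix such a ball $B$.

Choose $\delta\in(0,1)$ with $U\geq\frac12$ on $\{\|s\|\leq\delta\}$. Outside this disc,
\[
P(s)\geq c\dist(s,\Gamma)^2,\qquad|U|\leq C(\sqrt P+P).
\]
There, it follows that $L|U|\leq1+CL^2P\leq1+P/(4\eta^2)$. Altogether,
\begin{equation}\label{eq:G}
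G_1\geq\frac P{2\eta^2}+\frac L2\ind_{\{\|s\|\leq\delta\}}-2,\qquad G_2\geq-1.
\end{equation}
At a point of $\Gamma$ we have $G_k=o(1)$. Hence $-2\leq\min G_k\leq1$. Since $D_{w_k}(ts)=\beta(G_k(s)-\min G_k)$, the first inequality in \eqref{eq:G} yields
\begin{equation}\label{eq:Z}
Z(w_1)\leq Ct^2\bigl(\eta^2+e^{-L/2}\bigr)\leq Ct^2\eta^2.
\end{equation}

\emph{Step 3: two measures with equal moments.} Consider the finite differences
\[
\alpha=\delta_0-3\delta_1+3\delta_2-\delta_3,\qquad\gamma=2\delta_0-\delta_{-1}-\delta_1,
\]
where $\delta_a$ is the Dirac mass at $a$. They annihilate the polynomials of degree at most $2$ and at most $1$, respectively. So $\alpha\otimes\gamma$ annihilates all polynomials of total degree at most $4$.

We now spread out its atom at the origin. Let $\mathsf m$ be the uniform law on $[-\sqrt\eta,\sqrt\eta]$. Define $\kappa=1+O(\eta)$ and $b=1+O(\eta)$ by
\[
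\kappa^4-\kappa^2=\frac{\eta^2}5-\frac\eta3,\qquad b=\Bigl(\kappa^2-\frac\eta3\Bigr)^{-1},
\]
and let $\tilde\gamma=b(2\mathsf m-\delta_{-\kappa}-\delta_\kappa)$. Like $\gamma$, this measure is even, has total mass zero, and has second and fourth moments equal to $-2$. Therefore
\[
\sigma=\delta_0\otimes\tilde\gamma+(-3\delta_1+3\delta_2-\delta_3)\otimes\gamma
\]
also annihilates the polynomials of degree at most $4$.

The positive and negative parts of $\sigma$ both have mass $14+2b$. Let $S_2$ and $S_1$ be random points whose laws are the normalized positive and negative parts, respectively. They have the same moments up to order $4$. The point $S_1$ always lies within $O(\eta)$ of $\Gamma$. The point $S_2$ lies in $\Gamma$, except with probability $2b/(14+2b)=\frac18+o(1)$, in which case it has law $\delta_0\otimes\mathsf m$. Let $X$ be independent and uniform on $[0,1]^2$, and let $\nu_k$ be the law of $t(S_k+\eta X)$.

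\emph{Step 4: conclusion.} Almost surely, $P(S_k+\eta X)\leq C\eta^2$ and $L|U(S_1+\eta X)|\leq CL\eta\leq1$. Thus $G_k(S_k+\eta X)\leq C$, and
\[
\E_{\nu_k}D_{w_k}\leq C\beta.
\]
Conditionally on $X$, expand $s\mapsto\nabla_wg(w_1,t(s+\eta X))$ to order $4$. The Taylor polynomial has the same mean at $S_1$ and at $S_2$, and the remainder is $O(t^5)$. Since $\|w_1-w_2\|\leq Ct^5$, we obtain
\[
\|v_1-v_2\|\leq Ct^5.
\]
The measure $\nu_2$ is a mixture of uniform laws on squares of area $t^2\eta^2$ and of one further component. That component has weight $\frac18+o(1)$ and density at most $t^{-2}\eta^{-3/2}$. By concavity of the entropy,
\[
\Ent(\nu_2)\geq\log(t^2\eta^2)+\Bigl(\frac18+o(1)\Bigr)\frac12\log\frac1\eta=\log(t^2\eta^2)+\Bigl(\frac1{160}+o(1)\Bigr)L.
\]
Insert these bounds and \eqref{eq:Z} into Lemma~\ref{lem:two}. We get $\beta L/200\leq C\err(\beta)t^5$, and $t^5=\sqrt{\beta L}$.
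\end{proof}

\begin{proposition}\label{prop:cusp}
If there is a cusp point, then $\err(\beta)\geq c\sqrt\beta$ for all small $\beta$.
\end{proposition}
\begin{proof}
Take $y_0=0$, and let $A\geq1$ be a constant. Below, $B$ and $C$ do not depend on $A$. Choose $w_1$ with
\[
\partial_yg(w_1,0)=0,\qquad\partial_y^2g(w_1,0)=-A\sqrt\beta,\qquad\|w_1-w_0\|\leq CA\sqrt\beta.
\]
Then $|\partial_y^3g(w_1,0)|\leq CA\sqrt\beta$, and $\partial_y^4g(w_1,\cdot)<0$ on a small interval $B$. If $B$ is small enough, Taylor's formula gives $g(w_1,0)-g(w_1,y)\geq\frac A4\sqrt\beta\,y^2$ on $B$. Hence $D_{w_1}(0)=0$ and $Z(w_1)\leq C\beta^{1/4}/\sqrt A$.

Let $\nu_1=\delta_0$ and $w_2=w_0$, and let $\nu_2$ be uniform on $[-\beta^{1/4},\beta^{1/4}]$. Then $\E_{\nu_2}D_{w_2}\leq C\beta$. Since $\nu_2$ has mean zero, $\|v_1-v_2\|\leq CA\sqrt\beta$. Lemma~\ref{lem:two} now reads $\beta(\frac12\log A-C)\leq CA\sqrt\beta\,\err(\beta)$, and it remains to fix $A$ large.
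\end{proof}

\section{Gibbs measures of univariate polynomials}\label{sec:poly}

Fix an integer $k\geq1$, an interval $I=[-\delta,\delta]$ and a constant $M_0\geq1$. For $x\in\R^{2k-2}$, let
\[
W_x(y)=y^{2k}+\sum_{a=1}^{2k-2}x_ay^a.
\]
Let $\pi$ be a probability measure on $I$ whose density is proportional to $\varrho(y)e^{-W_x(y)/\beta}$, where $M_0^{-1}\leq\varrho\leq M_0$. In this section, constants and smallness conditions depend only on $k$, $\delta$ and $M_0$. We take $\|x\|\leq1$ so small that the real critical points of $W_x$ lie in $[-\delta/2,\delta/2]$.

\begin{proposition}\label{prop:poly}
For small $\|x\|$ and $\beta$, there are $x'\in\R^{2k-2}$ and a probability measure $\mu$ on the set of global minimizers of $W_{x'}$ such that
\[
\|x'-x\|+\sum_{a=1}^{2k-2}\bigl|\E_\mu y^a-\E_\pi y^a\bigr|\leq C\sqrt\beta.
\]
Moreover, $\E_\pi|W_x'|\leq C\sqrt\beta$, where $W_x'$ is the derivative in $y$.
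\end{proposition}

The difficulty is that $\E_\pi W_x-\min W_x$ can be of order $\beta L$, because $\pi$ may prefer a wide well to a deeper narrow one. We first remove this excess by adding a constant to $W_x$ on each well. We then imitate the resulting step function by a polynomial of norm $O(\sqrt\beta)$.

\subsection{Leveling the wells}

\begin{lemma}\label{lem:level}
For small $\|x\|$ and $\beta$, there is a function
\[
V=W_x+c_0+\sum_bJ_b\ind_{(b,\infty)},
\]
where $c_0\in\R$ and $b$ ranges over at most $k-1$ points of $I$, such that $V\geq\beta$ on $\R$, $\E_\pi V\leq C\beta$, and
\[
J_b^2\leq C\beta\min\bigl\{1,\max\{V(b),V(b^+)\}\bigr\}\qquad\text{for each }b.
\]
\end{lemma}
\begin{proof}
Write $W=W_x$. Define the width $\omega(y)>0$ by
\[
\max_{1\leq a\leq2k}|W^{(a)}(y)|\,\omega(y)^a=\beta.
\]
Taking $a=2k$ shows that $\omega\leq\beta^{1/(2k)}$. Let $\osc(y,y')$ be the oscillation of $W$ on the segment between $y$ and $y'$. All norms are equivalent on the polynomials of degree at most $2k$ without constant term. So $\osc(y,y')$ is comparable to $\max_{a\geq1}|W^{(a)}(y)||y'-y|^a$, and therefore
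\begin{equation}\label{eq:osc}
\osc(y,y')\geq c\beta\Bigl(\frac{|y'-y|}{\omega(y)}-1\Bigr),\qquad\osc(y,y+\omega(y))\leq C\beta.
\end{equation}
We also have
\begin{equation}\label{eq:width}
\frac{\omega(y)}{\omega(y')}\leq C\Bigl(1+\frac{\osc(y,y')}\beta\Bigr).
\end{equation}
Indeed, if $|y'-y|\leq\omega(y)$, Taylor's formula gives $|W^{(a)}(y')|\omega(y)^a\leq C\beta$ for all $a\geq1$, so $\omega(y)\leq C\omega(y')$. Otherwise $\omega(y)<|y'-y|$, and we use \eqref{eq:osc} with $y$ and $y'$ exchanged.

Let $y_1<\cdots<y_m$ be the local minimizers of $W$, so that $m\leq k$. Let $b_1<\cdots<b_{m-1}$ be the local maximizers between them. These cut $\R$ into wells $I_j=(b_{j-1},b_j]\cap\R$, where $b_0=-\infty$ and $b_m=\infty$. Put $\omega_j=\omega(y_j)$ and
\[
q_j=\frac{\omega_je^{-W(y_j)/\beta}}{\sum_l\omega_le^{-W(y_l)/\beta}},\qquad V=W-W(y_j)+\beta\log\frac1{q_j}+\beta\quad\text{on }I_j.
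\]
Then $V\geq\beta$.

Each interval $[y_l,y_l+\omega_l]$ lies in $I$. By the second part of \eqref{eq:osc}, $\int_Ie^{-W/\beta}\geq c\sum_l\omega_le^{-W(y_l)/\beta}$. So on $I_j$, the density of $\pi$ is at most $Cq_j\omega_j^{-1}e^{-D/\beta}$, where $D=W-W(y_j)$. Within $I_j$, the function $W$ is monotone on each side of $y_j$, so $D(y)=\osc(y_j,y)$. The first part of \eqref{eq:osc} then gives
\[
\int_{I_j}\Bigl(1+\frac D\beta\Bigr)e^{-D/\beta}\leq C\int_{I_j}e^{-D/(2\beta)}\leq C\omega_j.
\]
Hence $\E_\pi V\leq C\beta\sum_jq_j(1+\log(1/q_j))\leq C\beta$.

On $I_j$, the difference $V-W$ equals $-\beta\log\omega_j$ plus a constant that does not depend on $j$. Let $O_j=\osc(y_j,y_{j+1})=W(b_j)-\min\{W(y_j),W(y_{j+1})\}$. By \eqref{eq:width},
\[
|J_{b_j}|=\beta\Bigl|\log\frac{\omega_j}{\omega_{j+1}}\Bigr|\leq\beta\log\bigl(C(1+O_j/\beta)\bigr)\leq C\sqrt{\beta(\beta+O_j)}.
\]
Finally, $\beta+O_j$ is at most $C$, and at most $\max\{V(b_j),V(b_j^+)\}$.
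\end{proof}

\subsection{Polynomial approximation of a step}

\begin{lemma}\label{lem:step}
Let $P$ be a monic polynomial of degree $2k$ which is nonnegative on $\R$ and whose complex roots have modulus at most $R$. Let $b\in[-R,R]$ satisfy $P(b)>0$. There is a real polynomial $f$ of degree at most $k-1$ such that
\[
\|f\|\leq\frac C{\sqrt{P(b)}},\qquad\bigl|f(y)-\ind_{(b,\infty)}(y)\bigr|\leq C\sqrt{\frac{P(y)}{P(b)}}\quad\text{for all }y\in\R,
\]
where $C$ depends only on $k$ and $R$.
\end{lemma}
\begin{proof}
On the real line, $P(y)=\prod_{j=1}^k|y-\zeta_j|^2$ for some complex numbers $\zeta_j$. Replace $\zeta_j$ by the real number $t_j=b\pm|\zeta_j-b|$, using the sign of $\operatorname{Re}\zeta_j-b$, or either sign if this is zero. For real $y$, we have $|t_j-\zeta_j|\leq2|\operatorname{Im}\zeta_j|\leq2|y-\zeta_j|$. Hence
\begin{equation}\label{eq:roots}
\prod_j|y-t_j|\leq3^k\sqrt{P(y)},\qquad\prod_j|b-t_j|=\sqrt{P(b)}.
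\end{equation}

Let $\mathsf s=\ind_{(b,\infty)}$. We claim that for real nodes $u_0,\ldots,u_j$ different from $b$, possibly repeated, the divided differences of $\mathsf s$ satisfy
\begin{equation}\label{eq:dd}
\bigl|\mathsf s[u_0,\ldots,u_j]\bigr|\leq2^j\,\frac{\min_ld_l}{\prod_ld_l},\qquad d_l=|u_l-b|.
\end{equation}
This is clear if $j=0$ or if all nodes lie on one side of $b$. Otherwise, reorder the nodes so that $d_0$ is largest and $u_j$ lies on the other side of $b$ from $u_0$. Then $|u_j-u_0|\geq d_0$. By induction, both $|\mathsf s[u_1,\ldots,u_j]|$ and $|\mathsf s[u_0,\ldots,u_{j-1}]|$ are at most $2^{j-1}d_0\min_ld_l/\prod_ld_l$. For the second, this uses $d_j\min_{l\neq j}d_l\leq d_0\min_ld_l$. The recursion for divided differences proves \eqref{eq:dd}.

Let $f$ be the Hermite interpolant of $\mathsf s$ at $t_1,\ldots,t_k$. By \eqref{eq:dd} and \eqref{eq:roots}, and since the $t_j$ are bounded, its Newton coefficients $\mathsf s[t_1,\ldots,t_j]$ are at most $C/\sqrt{P(b)}$ in absolute value. This bounds $\|f\|$. For $y\neq b$,
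\[
|\mathsf s(y)-f(y)|=\bigl|\mathsf s[t_1,\ldots,t_k,y]\bigr|\prod_j|y-t_j|\leq6^k\sqrt{P(y)/P(b)}.
\]
The case $y=b$ follows by left continuity.
\end{proof}

\subsection{Moment approximation}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
\emph{Step 1: a nonnegative polynomial with mean $O(\beta)$.} Let $V$ be given by Lemma~\ref{lem:level}, and let $A$ be a constant to be fixed below. Let $\mathcal P$ be the set of polynomials $P=W_{\tilde x}+\tilde c$, with $\tilde c\in\R$, such that
\[
\|\tilde x-x\|\leq A\sqrt\beta,\qquad P\geq V/2\ \text{ on }\R,\qquad\E_\pi P\leq1.
\]
The polynomial $W_x+\max(V-W_x)$ lies between $V$ and $V+C\sqrt\beta$, so it belongs to $\mathcal P$. When $A\sqrt\beta\leq1$, the coefficients of the members of $\mathcal P$ are bounded independently of $A$, and hence so are their roots.

Take $P\in\mathcal P$. By continuity, $P(b)\geq\frac12\max\{V(b),V(b^+)\}>0$ at each jump point $b$. Thus $|J_b|\leq C\sqrt{\beta P(b)}$. Let $f_b$ be the polynomial that Lemma~\ref{lem:step} provides for $P$ and $b$, and set $\widetilde V=W_x+c_0+\sum_bJ_bf_b$. Then
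\[
\Bigl\|\sum_bJ_bf_b\Bigr\|\leq C_1\sqrt\beta,\qquad|\widetilde V-V|\leq C\sqrt{\beta P}\leq\frac13P+C_2\beta\quad\text{on }\R,
\]
where $C_1$ and $C_2$ do not depend on $A$. Fix $A=C_1$, and define
\[
P^+=\frac34\bigl(\widetilde V+C_2\beta\bigr)+\frac14P.
\]
Since $\deg f_b\leq k-1$, this polynomial has the form $W_{x^+}+c^+$, and $\|x^+-x\|\leq A\sqrt\beta$. Moreover,
\[
\frac34V\leq P^+\leq\frac34V+\frac12P+\frac32C_2\beta.
\]
So $\E_\pi P^+\leq\frac12\E_\pi P+C\beta$, and $P^+\in\mathcal P$ for small $\beta$. Iterating the map $P\mapsto P^+$, we reach $P=W_{\tilde x}+\tilde c\in\mathcal P$ with $\E_\pi P\leq C\beta$.

\emph{Step 2: exact minimizers.} The function $\psi(u)=\E_\pi W_u-\min_\R W_u$ is finite, convex and nonnegative on $\R^{2k-2}$. Since $P\geq0$, we have $\psi(\tilde x)\leq\E_\pi P\leq C\beta$. Let $x'$ minimize $\psi+\frac12\|\cdot-\tilde x\|^2$. Then $\|x'-\tilde x\|^2\leq2\psi(\tilde x)\leq C\beta$, and $\tilde x-x'\in\partial\psi(x')$. By the formula for the subdifferential of a maximum \cite[Theorem 2.8.2]{Cla}, the elements of $\partial\psi(x')$ are the vectors $(\E_\pi y^a-\E_\mu y^a)_{a}$, where $\mu$ is a probability measure on the minimizers of $W_{x'}$. This proves the first assertion.

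\emph{Step 3: the derivative.} Let $D=W_x-\min W_x$. It has at most $2k$ intervals of monotonicity, so $\int_I|D'|e^{-D/\beta}\leq2k\beta$. Since $D''\leq C$ on $I$, we also have $\int_Ie^{-D/\beta}\geq c\sqrt\beta$. Dividing gives $\E_\pi|W_x'|\leq C\sqrt\beta$.
\end{proof}

\section{Application to WDRO}\label{sec:wdro}

\subsection{Open sets of losses}\label{sec:open}

\begin{proof}[Proof of Theorem~\ref{th:stable} and of Theorem~\ref{th:generic}, item 2]
By Propositions~\ref{prop:flat} and~\ref{prop:cusp} and the upper bound \eqref{eq:Le}, it suffices to show that the losses with a flat point, and those with a cusp point, form nonempty open sets.

\emph{Existence.} Translate the sample space so that $\xi_1=0$, and fix $w_0=(\theta_0,\lambda_0)$ in the interior of $K$. Let $\chi:\R^d\to[0,1]$ be smooth and equal to $1$ near $0$. Take its support in a closed ball about $0$ of radius less than $\frac12\min_{i\geq2}\|\xi_i\|$, or of any radius if $n=1$. For $d\geq2$, write $z=(y,y')$ with $y\in\R^2$. Index the first $65$ coordinates of $\theta$ by the multi-indices $\alpha$ with $1\leq|\alpha|\leq10$, and set
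\begin{equation}\label{eq:model}
\ell_0(\theta,z)=\psi_0(z)+\sum_\alpha(\theta-\theta_0)_\alpha\psi_\alpha(z),\qquad
\psi_0=\chi\cdot\bigl(\lambda_0\|z\|^2-P_0(y)-\|y'\|^2\bigr),\qquad\psi_\alpha=\chi\,y^\alpha.
\end{equation}
Then
\[
h_1(w_0,z)-\lambda_0\rho=-\chi\cdot\bigl(P_0(y)+\|y'\|^2\bigr)-(1-\chi)\lambda_0\|z\|^2,
\]
which has its unique maximum at $0$. For $i\geq2$, the function $h_i(w_0,z)-\lambda_0\rho$ equals $-\lambda_0\|z-\xi_i\|^2$ off the support of $\chi$. On the support, it is at most $\lambda_0(\|z\|^2-\|z-\xi_i\|^2)<0$. So $w_0$ is simple. The reduced function of $h_1$ is
\[
g(w,y)=\lambda\rho+(\lambda_0-\lambda)\|y\|^2-P_0(y)+\sum_\alpha(\theta-\theta_0)_\alpha y^\alpha,
\]
so $w_0$ is a flat point.

For any $d,p\geq1$, use the same construction with $y\in\R$, with $y^4$ in place of $P_0$, and with the single feature $\chi y$. The reduced function is $\lambda\rho+(\lambda_0-\lambda)y^2-y^4+(\theta-\theta_0)_1y$, so $w_0$ is a cusp point.

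\emph{Openness.} Let $\ell$ have a flat point $w_0$, and let $\tilde\ell$ be close to $\ell$ in $C^{12}(\Theta\times\R^d)$. Its reduced function $\tilde g$ is defined on a fixed neighborhood of $(w_0,y_0)$ and is $C^{11}$-close to $g$. The map $w\mapsto J[\tilde g(w,\cdot)](y_0)$ is therefore $C^1$-close to a submersion. So it takes the value $-JP_0(0)$ at some $\tilde w_0$ close to $w_0$, and it is a submersion there. We have
\[
\tilde g(\tilde w_0,y_0+y)-\tilde g(\tilde w_0,y_0)=-P_0(y)+O(\|y\|^{11})
\]
with a uniform constant. Hence $y_0$ is the unique maximizer of $\tilde g(\tilde w_0,\cdot)$ on a ball that does not depend on $\tilde\ell$.

By uniform closeness and coercivity, all maximizers of $\tilde h_i(\tilde w_0,\cdot)$ are close to the maximizer of $h_i(w_0,\cdot)$. This gives uniqueness for $i=1$. For $i\geq2$, local strong concavity gives uniqueness and nondegeneracy. Thus $\tilde w_0$ is a flat point of $\tilde\ell$.

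At a cusp point, the map $(w,y)\mapsto(\partial_yg,\partial_y^2g,\partial_y^3g)$ vanishes and is a submersion. So the corresponding map for $\tilde g$ has a nearby zero $(\tilde w_0,\tilde y_0)$. Since $\partial_y^4\tilde g<0$ on a fixed neighborhood, $\tilde y_0$ is the unique maximizer of $\tilde g(\tilde w_0,\cdot)$ there. We conclude as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Whether $w_0$ is a flat point depends only on $\ell(\theta_0,\cdot)$, up to an additive constant, and on $\nabla_\theta\ell(\theta_0,\cdot)$. Take the support of $\chi$ in \eqref{eq:model} so small that $\mathsf L(0)+\psi_0$ takes values in the domain of the local inverse of $\mathsf L$ at $0$. The functions
\[
\tilde\psi_0=\mathsf L^{-1}(\mathsf L(0)+\psi_0),\qquad\tilde\psi_\alpha=\psi_\alpha/\mathsf L'(\tilde\psi_0)
\]
belong to $C_c^\infty(\R^d)$. By the first remark, the loss $\mathsf L(\tilde\psi_0+\sum_\alpha\vartheta_\alpha\tilde\psi_\alpha)$, with parameter $\vartheta\in[-1,1]^{65}$, has a flat point at $(0,\lambda_0)$.

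By openness, it still has one after these $66$ functions are replaced by close enough combinations of $\phi_1,\ldots,\phi_{p_0}$, for some $p_0$. The new loss is the composition of $\ell$ with an affine map $\vartheta\mapsto\theta$. Choose $R_0$ so that the image of the cube lies in the open ball of radius $R_0$. The image of the flat point is then a flat point of $\ell$, because a map is a submersion whenever its composition with an affine map is.
\end{proof}

\subsection{The upper bound for regular losses}\label{sec:regular}

From now on, $\Theta$ is a polytope. For $w_0\in K$, let $E(w_0)$ be the linear space parallel to the smallest face of $K$ that contains $w_0$.

\begin{definition}\label{def:regular}
An admissible loss is \emph{regular} if the following holds at every $w_0\in K$.
\begin{enumerate}
\item Each $h_i(w_0,\cdot)$ has finitely many maximizers $z_{i1},\ldots,z_{im_i}$.
\item At each $z_{ij}$, there is a reduced function $g_{ij}$ in one variable such that $g_{ij}(w_0,\cdot)$ has a first nonzero derivative at the corresponding point $y_{ij}$. Its order is even, say $2k_{ij}$.
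\item The linear forms
\begin{equation}\label{eq:forms}
D_w\partial_y^ag_{ij}(w_0,y_{ij})\quad(1\leq a\leq2k_{ij}-2),\qquad D_wg_{ij}(w_0,y_{ij})-D_wg_{i1}(w_0,y_{i1})\quad(j\geq2),
\end{equation}
taken over all $i$ and $j$, are linearly independent on $E(w_0)$.
\end{enumerate}
\end{definition}

We use the following normal form, a consequence of the Malgrange preparation theorem \cite[Theorem 7.5.13]{Hor}. Let $G(w,y)$ be smooth and real-valued, with $y\in\R$ and $m\geq2$. Suppose that $\partial_y^aG=0$ for $0\leq a<m$ and $\partial_y^mG>0$ at $(w_0,y_0)$. Then, near this point,
\[
G=T^m+\sum_{a=0}^{m-2}x_a(w)T^a,
\]
where the $x_a$ and $T=T(w,y)$ are smooth, $x_a(w_0)=0$, $T(w_0,y_0)=0$ and $\partial_yT>0$.

\begin{proposition}\label{prop:regular}
If $\ell$ is regular, then $\err(\beta)=O(\sqrt\beta)$.
\end{proposition}
\begin{proof}
Fix $w_0\in K$ and write $E=E(w_0)$. We show that for every $w\in K$ near $w_0$, there are $w'\in K$ and $v'\in\partial^cF(w')$ with
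\begin{equation}\label{eq:goal}
N_K(w')=N_K(w),\qquad\|w'-w\|+\|v'-\nabla F^\beta(w)\|\leq C\sqrt\beta.
\end{equation}
By compactness of $K$, this gives $\D(\G^\beta,\G)\leq C\sqrt\beta$, and Lemma~\ref{lem:minty} concludes.

\emph{Step 1: coordinates.} The normal form gives
\[
g_{ij}(w,y)=c_{ij}(w)-W_{x_{ij}(w)}\bigl(T_{ij}(w,y)\bigr),
\]
with $W$ as in Section~\ref{sec:poly} for $k=k_{ij}$, and $x_{ij}(w_0)=0$. Omitting the indices $i,j$, we have
\begin{equation}\label{eq:grad}
\nabla_wg=\nabla c-\sum_{a=1}^{2k-2}T^a\nabla x_a-W_x'(T)\nabla_wT.
\end{equation}
At $w=w_0$, the last term vanishes to order $2k-1$ in $y$, and $T$ has a simple zero. Differentiating \eqref{eq:grad} in $y$ shows that the forms \eqref{eq:forms} are related to the differentials of the components of
\[
\Psi=\bigl((x_{ij})_{i,j},\ (c_{ij}-c_{i1})_{i,\,j\geq2}\bigr)
\]
by an invertible triangular matrix. So $D\Psi(w_0)$ is surjective on $E$. By the implicit function theorem, for $w$ near $w_0$ and every small vector $\upsilon$, there is $w'\in w+E$ with
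\[
\Psi(w')=\Psi(w)+\upsilon,\qquad\|w'-w\|\leq C\|\upsilon\|.
\]
Near $w_0$, the polytope $K$ is defined by constraints that are invariant under translation by $E$. Hence, if $w\in K$, then $w'\in K$ and $N_K(w')=N_K(w)$.

\emph{Step 2: localization.} For a small fixed $\delta$, consider the neighborhoods of $z_{ij}$ given by
\[
\mathcal U_{ij}(w)=\bigl\{(y,y'):|T_{ij}(w,y)|\leq\delta,\ \|y'-\zeta_{ij}(w,y)\|\leq\delta\bigr\}.
\]
For $w$ near $w_0$ and fixed $i$, they are disjoint, and $h_i(w,\cdot)\leq H_i(w)-c$ outside their union. The maximum of $h_i(w,\cdot)$ on $\mathcal U_{ij}(w)$ is
\[
M_{ij}=c_{ij}(w)-\min W_{x_{ij}(w)}.
\]
Call $(i,j)$ \emph{active} if $M_{ij}\geq H_i(w)-\sqrt\beta$.

The gradient $\nabla H_i^\beta(w)$ is the mean of $\nabla_wh_i(w,\cdot)$ under the Gibbs measure $e^{(h_i-H_i^\beta)/\beta}\pi_0$. Outside the active neighborhoods, its density with respect to $\pi_0$ is at most $e^{CL-1/\sqrt\beta}$, by \eqref{eq:gap}. Also $\|\nabla_wh_i\|\leq C(1+\|z\|^2)$. Therefore
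\begin{equation}\label{eq:mix}
\nabla H_i^\beta(w)=\sum_{j:\,(i,j)\text{ active}}q_{ij}v_{ij}+O(\beta),
\end{equation}
where the weights $q_{ij}\geq0$ sum to one over $j$, and $v_{ij}$ is the conditional mean on $\mathcal U_{ij}(w)$.

Condition the Gibbs measure on $\mathcal U_{ij}(w)$ and integrate out $y'$. By \eqref{eq:reduced} and the bounds on the density of $\pi_0$, the mean of $\|y'-\zeta_{ij}\|$ is $O(\sqrt\beta)$. For the same reasons, the law of $T_{ij}$ has the form considered in Section~\ref{sec:poly}, with $M_0$ independent of $w$ and $\beta$. Let $x_{ij}'$ and $\mu_{ij}$ be given by Proposition~\ref{prop:poly}. Both assertions of that proposition, with \eqref{eq:reduced} and \eqref{eq:grad}, give
\begin{equation}\label{eq:cond}
v_{ij}=\nabla c_{ij}(w)-\sum_a\bigl(\E_{\mu_{ij}}y^a\bigr)\nabla x_{ij,a}(w)+O(\sqrt\beta).
\end{equation}

\emph{Step 3: the new parameter.} Put $M_{ij}'=H_i(w)$ if $(i,j)$ is active, and $M_{ij}'=M_{ij}$ otherwise. Let $c_{ij}'=M_{ij}'+\min W_{x_{ij}'}$. Since $x\mapsto\min W_x$ is locally Lipschitz, $c_{ij}'=c_{ij}(w)+O(\sqrt\beta)$. Step 1 provides $w'\in K$ with $N_K(w')=N_K(w)$, $\|w'-w\|\leq C\sqrt\beta$, and
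\[
x_{ij}(w')=x_{ij}',\qquad c_{ij}(w')-c_{i1}(w')=c_{ij}'-c_{i1}'.
\]
The maximum of $h_i(w',\cdot)$ on $\mathcal U_{ij}(w')$ is then $M_{ij}'$ plus a constant that depends only on $i$. So each active neighborhood attains the global maximum.

For active $(i,j)$, transport $\mu_{ij}$ to $\mathcal U_{ij}(w')$ by inverting $T_{ij}(w',\cdot)$ and setting $y'=\zeta_{ij}(w',y)$. The resulting measure is carried by global maximizers of $h_i(w',\cdot)$. The mean of $\nabla_wh_i(w',\cdot)$ under it is thus an element $v_{ij}'$ of $\partial^cH_i(w')$. The last term of \eqref{eq:grad} vanishes at these points, so
\[
v_{ij}'=\nabla c_{ij}(w')-\sum_a\bigl(\E_{\mu_{ij}}y^a\bigr)\nabla x_{ij,a}(w')=v_{ij}+O(\sqrt\beta)
\]
by \eqref{eq:cond}. The $H_i$ are weakly convex, so $v'=\frac1n\sum_{(i,j)\text{ active}}q_{ij}v_{ij}'$ belongs to $\partial^cF(w')$. With \eqref{eq:mix}, this proves \eqref{eq:goal}.
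\end{proof}

\subsection{Almost every perturbation is regular}\label{sec:generic}

Item 1 of Theorem~\ref{th:generic} follows from Proposition~\ref{prop:regular} and the next statement.

\begin{proposition}\label{prop:sard}
If $d=1$ or $p\leq5$, then $\ell_Q$ is regular for almost every $Q\in\mathcal Q$.
\end{proposition}
\begin{proof}
We use the parametric form of Sard's theorem \cite[Chapter 2, Section 3]{GP}. If a smooth system of equations in $(Q,u)$ has a surjective differential at each solution, then for almost every $Q$, its differential in $u$ alone is surjective at each solution.

We also use Hermite interpolation. The Taylor polynomials of orders $r_1,\ldots,r_m$ at $m$ distinct points of $\R^d$ can be prescribed by a polynomial of degree less than $\sum_l(r_l+1)$. To treat the $j$-th point, multiply a polynomial of degree at most $r_j$ by $\prod_{l\neq j}A_l^{r_l+1}$, where $A_l$ is affine, vanishes at the $l$-th point, and does not vanish at the $j$-th. The same freedom holds for the functions $Q(z)e^{-\|z\|^2}$.

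\emph{Step 1: maximizers have corank at most one.} There is nothing to prove if $d=1$. Let $d\geq2$, and suppose that the Hessian of $h_i(w,\cdot)$ at a maximizer $z$ vanishes on a plane $\Pi$. Then
\[
\nabla_zh_i=0,\qquad\nabla_z^2h_i\,\Pi=0,\qquad D_z^3h_i|_\Pi=0,
\]
the last because $z$ is a maximizer along every line in $\Pi$. These are $d+(2d-1)+4=3d+3$ independent conditions on the Taylor polynomial of order $3$ at $z$, hence on $Q$. The unknowns $(w,z,\Pi)$ range over a manifold of dimension $(p+1)+d+2(d-2)=3d+p-3$. This is less than $3d+3$ when $p\leq5$, so there is no solution for almost every $Q$.

For such $Q$, every maximizer has a reduced function in one variable. If the Hessian is singular, take for $y$ a coordinate in which its kernel vector is nonzero.

\emph{Step 2: the systems of equations.} A \emph{pattern} consists of a face $\Phi$ of $K$, integers $m_i\geq1$ and $r_{ij}\geq1$ for $1\leq i\leq n$ and $1\leq j\leq m_i$, and a choice of the coordinate $y$ for each $(i,j)$. Its \emph{weight} is
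\[
\varkappa=\sum_i(m_i-1)+\sum_{i,j}(r_{ij}-1).
\]
There are finitely many patterns with $\varkappa\leq p+2$. Fix one of them.

Consider a configuration made of $Q\in\mathcal Q$, a point $w$ in the relative interior of $\Phi$, and maximizers $z_{ij}$ of $h_i(w,\cdot)$, distinct for each fixed $i$, which have reduced functions in the chosen coordinates. The $z_{ij}$ are in fact all distinct. Indeed, a maximizer of $h_i(w,\cdot)$ satisfies $\nabla_z\ell_Q=2\lambda(z-\xi_i)$, which determines $\xi_i$. Near this configuration, the reduced functions $g_{ij}$ are smooth in $(Q,w,y)$. We consider the $\varkappa+\sum_im_i$ equations
\begin{equation}\label{eq:system}
\partial_y^ag_{ij}(w,y_{ij})=0\quad(1\leq a\leq r_{ij}),\qquad g_{ij}(w,y_{ij})=g_{i1}(w,y_{i1})\quad(j\geq2)
\end{equation}
in the unknowns $w\in\Phi$ and $y_{ij}\in\R$.

Since $\nabla_{y'}h_i=0$ on the graph of $\zeta_{ij}$, the derivative of $g_{ij}(w,y)$ in a direction $\dot Q$ is $\dot Q(z)e^{-\|z\|^2}$ evaluated at $z=(y,\zeta_{ij}(w,y))$. Moreover,
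\[
\sum_{i,j}(r_{ij}+1)\leq2\varkappa+2n\leq2(n+p+2).
\]
By Hermite interpolation, the differential of \eqref{eq:system} in $Q$ is surjective. Countably many such neighborhoods cover all configurations. Hence, for almost every $Q$, the differential of \eqref{eq:system} in $(w,(y_{ij}))$ is surjective at every configuration that solves it, for all patterns of weight at most $p+2$. Counting equations and unknowns gives $\varkappa\leq\dim\Phi\leq p+1$. In particular, no pattern of weight $p+2$ is solved.

\emph{Step 3: regularity.} Fix such a $Q$ and $w_0\in K$, and let $\Phi$ be the smallest face containing $w_0$. The weight of a solved pattern can be lowered one unit at a time, by decreasing some $r_{ij}\geq2$, or by discarding a point with $r_{ij}=1$ when $m_i\geq2$. So no pattern of weight greater than $p+1$ is solved. It follows that there are finitely many maximizers, each of finite order $2k_{ij}$. The pattern that lists them all, with $r_{ij}=2k_{ij}-1$, has weight at most $p+1$, so the rows of its Jacobian are linearly independent.

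In this Jacobian, the derivatives in the variables $y_{ij}$ vanish in every row except those with $a=2k_{ij}-1$. The remaining rows are exactly the forms \eqref{eq:forms} restricted to $E(w_0)$. They are therefore linearly independent.
\end{proof}

\section{Conclusion}

For smooth losses and reference densities that are locally bounded above and below, the bound \eqref{eq:Le} is attained on an open set of losses when $d\geq2$ and $p\geq65$. When $d=1$ or $p\leq5$, and $\Theta$ is a polytope, its logarithm can be removed for almost every perturbation of the loss, and the remaining rate $\sqrt\beta$ is attained on an open set.

Two questions remain. The first is the smallest $p$ for which the logarithm is stable when $d\geq2$. We have shown that it lies between $6$ and $65$, and we have not tried to optimize the upper value. The second concerns optimization. Our lower bounds measure the uniform error over $K$, and they leave open how fast the minimizers of a fixed generic problem converge.

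\begin{thebibliography}{99}
\bibitem{AMR} H.~Attouch, A.~Moudafi, and H.~Riahi. Quantitative stability analysis for maximal monotone operators and semi-groups of contractions. \emph{Nonlinear Anal.}, 21:697--723, 1993.
\bibitem{AIM} W.~Azizian, F.~Iutzeler, and J.~Malick. Regularization for Wasserstein distributionally robust optimization. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023.
\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44:565--600, 2019.
\bibitem{Bra} P.~Bras. Convergence rates of Gibbs measures with degenerate minimum. arXiv:2101.11557.
\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.
\bibitem{Bry} L.~N. Bryzgalova. Maximum functions of a family of functions depending on parameters. \emph{Funct. Anal. Appl.}, 12, 1978.
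\bibitem{Cla} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. \emph{Math. Oper. Res.}, 47:209--231, 2022.
\bibitem{GK} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.}, 48:603--655, 2023.
\bibitem{GP} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem{Hwa} C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. \emph{Ann. Probab.}, 8:1177--1182, 1980.
\bibitem{Le} T.~Le. Entropic smoothing and gradient approximation for Wasserstein distributionally robust optimization. arXiv:2506.04948.
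\bibitem{LKMX} W.~Liu, M.~Khan, G.~Mancino-Ball, and Y.~Xu. A stochastic smoothing framework for nonconvex minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602.
\bibitem{MS} H.~Malamut and M.~Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. \emph{SIAM J. Math. Anal.}, 2025.
\bibitem{Mat} V.~I. Matov. Ellipticity domains of generic families of homogeneous polynomials and extremum functions (in Russian). \emph{Funktsional. Anal. i Prilozhen.}, 19(2):26--36, 1985.
\bibitem{SG} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.
\bibitem{Sze} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{Vas} V.~A. Vasil'ev. Asymptotic exponential integrals, Newton's diagram, and the classification of minimal points. \emph{Funct. Anal. Appl.}, 11:163--172, 1977.
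\bibitem{WGX} J.~Wang, R.~Gao, and Y.~Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926.
\end{thebibliography}

\end{document}
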